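# SHARP LOWER BOUNDS AND GAPS FOR THE COHOMOGENEITY OF COMPLETELY POSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a closed cone with nonempty interior in $\mathbb R^n$, $n\ge3$, not necessarily convex. The cohomogeneity of its completely positive cone $\mathcal K_{\mathcal C}$ is the least codimension of an interior orbit of the automorphism group. For pointed $\mathcal C$, this number is shown to be $n-1$ if $\mathcal C$ is isomorphic to the Lorentz cone, and at least $2n-3$ otherwise. Now suppose instead that $\mathcal C$ is the closure of its interior and that $\mathcal C\cup-\mathcal C$ is invariant under no nonzero translation. If the cohomogeneity is below $\lfloor n(n+2)/4\rfloor-1$, then membership in $\mathcal C\cup-\mathcal C$ is locally determined by one quadratic form and fewer than $n/2$ linear forms. Moreover, if $\delta$ linear forms are needed, the cohomogeneity is then at least $n-2+\delta(n-\delta)$. These bounds are attained.

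**Key words.** Completely positive cones, Copositive cones, Cohomogeneity, Automorphism group, Linear syzygies.

**AMS subject classifications.** 15B48, 90C20, 22E60.

## 1. Introduction.

A closed cone $\mathcal C\subseteq\mathbb R^n$, convex or not, gives rise to a dual pair of convex cones in the space $\mathcal S^n$ of real symmetric matrices. They are the *completely positive cone* and the *copositive cone*,
$$\mathcal K_{\mathcal C}:=\operatorname{conv}\{uu^T:u\in\mathcal C\},\qquad \mathcal E_{\mathcal C}:=\{Y\in\mathcal S^n:u^TYu\ge0\ \ \forall u\in\mathcal C\}.$$
Nonconvex cones $\mathcal C$ arise when quadratic programs over general sets are rewritten as conic linear programs [3], [4].

Gowda and Sznajder [7, Theorem 6.1] proved that $\mathcal K_{\mathcal C}$ is not homogeneous if $n>1$, $\mathcal C$ is pointed, $\mathcal C$ and its dual have interior, and $\mathcal C\setminus\{0\}$ is connected. For proper (convex) $\mathcal C$, they deduced that $\operatorname{int}(\mathcal K_{\mathcal C})$ contains uncountably many orbits. We determine how far these conclusions can be strengthened by counting the parameters on which the orbits depend. For $\mathcal C$ with nonempty interior, the *cohomogeneity* of $\mathcal K_{\mathcal C}$ is
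$$c(\mathcal C):=\min_{X\in\operatorname{int}(\mathcal K_{\mathcal C})}\operatorname{codim}\big(\operatorname{Aut}(\mathcal K_{\mathcal C})X\big).$$
Cones of small cohomogeneity matter in optimization because their canonical barriers are easier to compute; see [16].

Both $\mathcal K_{\mathcal C}$ and $\mathcal E_{\mathcal C}$ depend only on $\mathcal D:=\mathcal C\cup-\mathcal C$. We call $\mathcal C$ *reduced* if it is the closure of its interior and $\mathcal D$ is invariant under no nonzero translation.

We let $\delta(\mathcal C)$ be the least $\delta$ for which there are a quadratic form $q$ and linear forms $l_1,\dots,l_\delta$ with the following property. The open set $O$ on which their gradients are independent is nonempty, and $\mathcal D\cap O$ is a union of connected components of level sets of $(q,l_1,\dots,l_\delta)|_O$. Always $\delta(\mathcal C)\le n-1$.

Put $\tau_n:=\lfloor n(n+2)/4\rfloor-1$. For $n\ge3$, we prove the following.

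- If $\mathcal C$ is pointed and has interior, then $c(\mathcal C)\ge2n-3$, unless $\mathcal C$ is isomorphic to the Lorentz cone, in which case $c(\mathcal C)=n-1$.
- If $\mathcal C$ is reduced, then $c(\mathcal C)\ge 2n-3$, unless $\mathcal D$ is defined by one quadratic inequality, in which case $c(\mathcal C)=n-1$.
- If $\mathcal C$ is reduced and $c(\mathcal C)<\tau_n$, then $\delta=\delta(\mathcal C)$ is less than $n/2$ and
$$n-2+\delta(n-\delta)\ \le\ c(\mathcal C)\ \le\ n-1+\delta(n-\delta)+\binom\delta2.\tag{1.1}$$
- Both bounds in (1.1) are attained for each $1\le\delta<n/2$. For even $n\ge6$, the threshold $\tau_n$ cannot be raised by more than $n/2$.

No smoothness or algebraicity of $\mathcal C$ is assumed.

The closest earlier results concern the largest possible symmetry group. For proper convex cones, the inequality $c(\mathcal C)\ge n-1$ follows from the description of $\operatorname{Aut}(\mathcal K_{\mathcal C})$ by Gowda, Sznajder and Tao [8] and Orlitzky's sharp bound $\binom n2+1$ on Lyapunov rank [12]. In algebraic geometry, quadrics are known to be the most symmetric objects among complex forms that depend on all their variables (Buczyński, Han, Mella and Teitler [2, Proposition 23]). The same holds among irreducible nondegenerate proper subvarieties of projective space that are not cones (Fu, Ou and Xie [5, Theorem 1.4]). Without smoothness, these results give a drop in dimension of at least one. For forms, our method gives the sharp drop $n-2$; see Corollary 4.3.

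We filter a Lie algebra by a generic flag. This is Cartan's classical count of characters, and it is related to the hyperplane inductions in [2] and [5]. The study of generic linear restrictions of polynomial maps goes back to Green [10], and Gao and Ng [6] used it to obtain gaps for holomorphic maps between balls. The intervals (1.1) resemble Mann's gaps for compact transformation groups [11].

Section 2 contains preliminary lemmas. Sections 3 and 4 are algebraic and show that many linear symmetries force a large family of rotations. The lower bounds are proved in Section 5, and the examples are given in Section 6. Section 7 treats $\mathcal E_{\mathcal C}$.

## 2. Preliminaries.

Throughout, $n\ge2$ and $N:=n(n+1)/2$. Note that $\tau_n=N-1-\lceil n^2/4\rceil$. The word *generic* means "in a suitable nonempty Zariski open set." A cone $\mathcal C$ is *pointed* if $\mathcal C\cap-\mathcal C=\{0\}$. The Lorentz cone is $\mathcal L^k:=\{x\in\mathbb R^k:x_1\ge\|(x_2,\dots,x_k)\|\}$, with $\mathcal L^1=\mathbb R_+$. The Lie algebra of $\operatorname{Aut}(\mathcal D)$ is
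$$\mathfrak g(\mathcal C):=\{A\in\mathbb R^{n\times n}:e^{tA}\mathcal D=\mathcal D\ \ \forall t\in\mathbb R\}.$$
It contains $I$. For a symmetric matrix $Q$ and a subspace $U$, let
$$A_{u,v}:=(uv^T-vu^T)Q,\qquad \mathfrak r(U,Q):=\operatorname{span}\{A_{u,v}:u,v\in U\}.$$
When $Q$ is invertible and $U$ is the whole space, this is the orthogonal Lie algebra $\mathfrak{so}(Q)$. We write $\mathfrak{co}(Q):=\mathbb RI\oplus\mathfrak{so}(Q)$.

### 2.1. Some basic lemmas.

The first lemma is a version of [8, Theorem 2] without pointedness or connectedness.

**Lemma 2.1.** *If $\mathcal C$ has nonempty interior, then the automorphisms of $\mathcal K_{\mathcal C}$ are the maps $X\mapsto PXP^T$ with $P\in\operatorname{Aut}(\mathcal D)$. Hence, for generic $X\in\mathcal S^n$,*
$$c(\mathcal C)=N-\dim\{AX+XA^T:A\in\mathfrak g(\mathcal C)\}\ \ge\ N-\dim\mathfrak g(\mathcal C).\tag{2.1}$$

*Proof.* An automorphism $L$ permutes the extreme vectors $uu^T$, $0\neq u\in\mathcal C$ [7, Proposition 3.1]. So the $2\times2$ minors of $L(uu^T)$ vanish on an open set, and hence for all $u$. Thus $L(uu^T)$ has rank one for all $u\ne0$. Its trace is positive because $\mathbb R^n\setminus\{0\}$ is connected.

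The same applies to $L^{-1}$, so $L$ is an automorphism of the positive semidefinite cone. By [14], $L(X)=PXP^T$ with $P$ invertible. By [7, Proposition 3.6(i)], $\mathcal K_{P\mathcal C}=\mathcal K_{\mathcal C}$ holds exactly when $P\mathcal D=\mathcal D$. The space in (2.1) is the tangent space to the orbit of $X$, and its dimension is largest for generic $X$. $\square$

**Lemma 2.2.** *If $Q$ is invertible, then $A\mapsto AX+XA^T$ is injective on $\mathfrak{co}(Q)$ for generic $X$.*

*Proof.* It suffices to find one such $X$. We may take $Q=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)$ with $\varepsilon_i=\pm1$. Let $X=\operatorname{diag}(1,\dots,n)$. If $A=\lambda I+SQ$ with $S$ skew-symmetric, then $AX+XA^T$ has diagonal entries $2\lambda i$ and off-diagonal entries $S_{ij}(j\varepsilon_j-i\varepsilon_i)$. These determine $\lambda$ and $S$. $\square$

**Lemma 2.3.** *The number $\delta(\mathcal C)$ is the least codimension of a subspace $U$ for which there is a symmetric $Q$ with $QU\neq\{0\}$ and $\mathfrak r(U,Q)\subseteq\mathfrak g(\mathcal C)$. If $\mathcal C$ is reduced, then $Q$ can be taken invertible for each such $U$.*

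*Proof.* Let $q(x)=x^TQx$, and let $U$ be the common kernel of independent linear forms $l_1,\dots,l_\delta$. Then $O=\{x:Qx\notin U^\perp\}$, which is nonempty exactly when $QU\ne\{0\}$.

The vector fields $A_{u,v}x$ vanish outside $O$. At $x\in O$, they span $\{w\in U:w^TQx=0\}$, the tangent space of the level set through $x$. So the orbits of the group generated by their flows are the components of the level sets in $O$, together with the points outside $O$. This proves the first statement.

Now let $\mathcal C$ be reduced, and choose $v\in U$ with $Qv\ne0$. If $u\in U$ and $Qu=0$, then $e^{tA_{u,v}}x=x+t(v^TQx)u$. Since $v^TQx\ne0$ on a dense subset of $\mathcal D$, we get $\mathcal D+\mathbb Ru=\mathcal D$, so $u=0$. Thus $Q$ is injective on $U$.

Let $\Pi$ be the orthogonal projection onto $U^\perp$. Replacing $Q$ by $Q+t\Pi$ does not change $\mathfrak r(U,Q)$. If $(E\ \ B)$ is the first block row of $Q$ relative to $U\oplus U^\perp$, then the Schur complement of $Q+t\Pi$ on $U$ is $E-t^{-1}BB^T+O(t^{-2})$. It is invertible for large $t$, because $BB^T$ is positive definite on $\ker E$. $\square$

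## 3. Linear syzygies of polynomial matrices.

In this section and the next, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Let $\Phi(x)$ be a matrix with $n$ columns whose entries are polynomials on $\mathbb F^n$. Its *rank* is its rank at a generic point. For a subspace $W\subseteq\mathbb F^n$, put
$$Z(W):=\{v\in\mathbb F^n:\Phi(x)v=0\ \ \forall x\in W\}.$$
The space of linear syzygies of $\Phi$ is
$$\operatorname{Syz}(\Phi):=\{A\in\mathbb F^{n\times n}:\Phi(x)Ax\equiv0\}.$$
*We assume throughout this section that $Z(\mathbb F^n)=\{0\}$.*

For $1\le k\le n$, let $s_k$ be the minimum of $\dim Z(W)$ over all $k$-dimensional $W$. Call $W$ *general* if it attains this minimum. This is a Zariski open condition. Clearly $s_1\le n-\operatorname{rank}\Phi$.

**Lemma 3.1.** *The sequence $s_k$ decreases strictly until it reaches zero, and*
$$\dim\operatorname{Syz}(\Phi)\le s_1+\dots+s_n\le\binom n2.$$

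*Proof.* The sequence is nonincreasing. If $s_k=s_{k+1}$ and $W$ is general of dimension $k$, then $Z(W+\mathbb Fx)=Z(W)$ for all $x$. Hence $Z(W)=Z(\mathbb F^n)=\{0\}$.

Choose a basis $w_1,\dots,w_n$ such that every $W_k:=\operatorname{span}\{w_1,\dots,w_k\}$ is general, and let $W_0=\{0\}$. Suppose $A\in\operatorname{Syz}(\Phi)$ vanishes on $W_{k-1}$. Then $\Phi(x)Aw_k=0$ on $W_k\setminus W_{k-1}$, and hence on $W_k$. So $Aw_k\in Z(W_k)$. Filtering $\operatorname{Syz}(\Phi)$ by vanishing on the $W_k$ gives the first inequality. The second follows from $s_1\le n-1$. $\square$

Call a subspace $U$ *factorable*, with *factor* $p$, if
$$\Phi(x)u=b(u,x)\,p(x)\qquad(u\in U),$$
where $b$ is a bilinear form on $U\times\mathbb F^n$ and $p$ is a column of rational functions. The map $u\mapsto b(u,\cdot)$ is then injective.

If $\dim U\ge2$, then $p$ is polynomial, since its products with two independent linear forms are polynomial. It is also unique up to a constant. Indeed, if $\lambda_ip=\lambda_i'p'$ for $i=1,2$, with linear forms $\lambda_i,\lambda_i'$ and with $\lambda_1,\lambda_2$ independent, then $\lambda_1/\lambda_2=\lambda_1'/\lambda_2'$. So $(\lambda_1',\lambda_2')$ is a constant multiple of $(\lambda_1,\lambda_2)$. In particular:

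$$\textit{Factorable subspaces that meet in dimension at least two have proportional factors.}\tag{3.1}$$

The next lemma is a variant of the fundamental theorem of projective geometry.

**Lemma 3.2.** *Let $\varphi:\mathbb F^n\to E$ be a polynomial map whose values span a space $E$ of dimension at least three. If $\varphi(y+tz)\wedge\varphi(y)\wedge\varphi(z)\equiv0$, then $\varphi$ is a scalar rational function times a linear map.*

*Proof.* For generic $y$, let $\pi_y:E\to E/\mathbb F\varphi(y)$ be the quotient map and let $\Lambda_y:=\pi_y\circ d\varphi(y)$. We have $\Lambda_y\ne0$, because the direction of $\varphi$ is not constant. Differentiating the hypothesis at $t=0$ gives $\Lambda_yz\wedge\pi_y\varphi(z)=0$. Thus
$$\pi_y\varphi(z)=g_y(z)\Lambda_yz$$
for a nonzero rational function $g_y$. In particular, $\Lambda_y$ is onto and has rank at least two.

By hypothesis, $\varphi(z+z')=\alpha\varphi(z)+\beta\varphi(z')$ for rational functions $\alpha,\beta$ of $(z,z')$. Apply $\pi_y$. As $\Lambda_yz$ and $\Lambda_yz'$ are generically independent, we get $g_y(z+z')=\alpha\, g_y(z)$. Since $\alpha$ does not depend on $y$, the quotient $g_y/g_{y'}$ is constant for generic $y,y'$.

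Take $\varphi(y)$ and $\varphi(y')$ independent. Then $(\pi_y,\pi_{y'})$ is injective, and its composition with $\varphi/g_y$ is linear. Hence $\varphi/g_y$ is linear. $\square$

**Lemma 3.3.** *If $s_k\ge3$ and $s_{k+1}=s_k-1$, then there is a factorable subspace of dimension $k+s_k$.*

*Proof.* *Step 1: Translation invariance.* Let $W$ be general of dimension $k$. For every $y$, the matrix $\Phi(y)$ annihilates $Z(W+\mathbb Fy)$, which has codimension at most one in $Z(W)$. So the restriction of $\Phi$ to $Z(W)$ has rank one.

Let $\varphi:\mathbb F^n\to Z(W)^*$ be a nonzero row of this restriction. Every other row is a rational multiple of $\varphi$. The values of $\varphi$ span $Z(W)^*$, since $Z(\mathbb F^n)=\{0\}$. By comparing dimensions,
$$\ker\varphi(y)=Z(W+\mathbb Fy)\quad\text{whenever }\varphi(y)\neq0.$$
Hence $\varphi(y+w)$ and $\varphi(y)$ are proportional for $w\in W$. It follows that, for nonzero $v,v'\in Z(W)$, we have $\Phi v=r_{v,v'}\Phi v'$ with a rational function $r_{v,v'}$ that is invariant under translations by $W$.

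*Step 2: $Z(W)$ is factorable.* Fix $z$ with $\varphi(z)\ne0$, and put $W':=W+\mathbb Fz$. Being general is an open condition and $k\ge1$, so $W'$ has a second general hyperplane $W''\ne W$.

Let $v,v'$ be nonzero vectors in $Z(W')=\ker\varphi(z)$. Step 1 applies to both $W$ and $W''$, so $r_{v,v'}$ is invariant under translations by $W+W''=W'$. Therefore $\varphi(y+tz)$ and $\varphi(y)$ have linearly dependent restrictions to $\ker\varphi(z)$. This is the hypothesis of Lemma 3.2. Hence $Z(W)$ is factorable, with factor $p$, say.

*Step 3: The factor does not depend on $W$.* Let $w_1,\dots,w_k$ be a basis of $W$. For generic $w_1',\dots,w_k'$, all the spaces
$$W^{(j)}:=\operatorname{span}\{w_1',\dots,w_j',w_{j+1},\dots,w_k\},\qquad 0\le j\le k,$$
are general of dimension $k$. Indeed, this is an open condition that holds when $w_i'=w_i$ for all $i$. Consecutive spaces lie in a common $(k+1)$-dimensional space, so
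$$\dim\big(Z(W^{(j)})\cap Z(W^{(j+1)})\big)\ge s_{k+1}\ge2.$$
By (3.1), $Z(\widetilde W)$ has factor $p$ for generic $k$-dimensional $\widetilde W$.

Let $U$ be the space of all $u$ for which $\Phi u$ is a linear form times $p$. It is factorable. For generic $\widetilde W$, it contains $Z(\widetilde W)$, and $p$ does not vanish identically on $\widetilde W$. Hence
$$Z(\widetilde W)=\{u\in U:b(u,\cdot)|_{\widetilde W}=0\}.$$
For generic $\widetilde W$, the right side has dimension $\max(\dim U-k,0)$. Thus $\dim U=k+s_k$. $\square$

**Proposition 3.4.** *Let $m$ be an integer with $s_1\le m-1$, and suppose that $\dim\operatorname{Syz}(\Phi)>\lceil m^2/4\rceil$. Then there is a factorable subspace of dimension $\mu\ge4$ such that $(m+1)/2<\mu\le m$ and*
$$\dim\operatorname{Syz}(\Phi)\le\binom\mu2+\binom{m+1-\mu}2.$$

*Proof.* Suppose first that every term $s_j\ge3$ is followed by a drop of at least two. We claim that $\sum s_j\le\lceil(s_1+1)^2/4\rceil$. This is immediate when $s_1\le2$. It follows in general by induction from the identity $a+\lceil(a-1)^2/4\rceil=\lceil(a+1)^2/4\rceil$. By Lemma 3.1, this contradicts the hypothesis.

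So there is a least $k$ with $s_k\ge3$ and $s_{k+1}=s_k-1$. Lemma 3.3 gives a factorable subspace of dimension $\mu=k+s_k\ge4$. With $a_+:=\max(a,0)$, we have
$$s_j\le m+1-2j\quad(j\le k),\qquad s_j\le(\mu-j)_+\quad(j\ge k).$$
In particular, $\mu\le m$.

If $\mu\le(m+1)/2$, then $s_j\le(m+1-2j)_+$ for all $j$. This gives $\sum s_j\le\lfloor m^2/4\rfloor$, again a contradiction. Thus $\mu>(m+1)/2$. Finally, $s_j\le(\mu-j)_++(m+1-\mu-j)_+$ for all $j$, and summing gives the stated bound. $\square$

## 4. Large Lie algebras that annihilate a form.

When the syzygies form a Lie algebra, the bilinear form attached to a large factorable subspace is symmetric.

**Lemma 4.1.** *Suppose that $Z(\mathbb F^n)=\{0\}$, that $\operatorname{Syz}(\Phi)$ is a Lie algebra, and that $U$ is factorable with $\dim U\ge3$. Then $\mathfrak r(U,Q)\subseteq\operatorname{Syz}(\Phi)$ for some symmetric $Q$ that is injective on $U$.*

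*Proof.* For $u,v\in U$, the map $B_{u,v}x:=b(v,x)u-b(u,x)v$ is a syzygy. Every syzygy $B$ with range in $U$ satisfies $b(Bx,x)\equiv0$, and hence $b(Bx,y)=-b(By,x)$. For two such syzygies $B,B'$, we obtain
$$0=b([B,B']x,x)=b(B'x,Bx)-b(Bx,B'x).$$

Given $u,u'\in U$, choose $v\in U$ outside their span. Then choose $x$ with $b(u,x)=b(u',x)=0$ and $b(v,x)=1$. Taking $B=B_{u,v}$ and $B'=B_{u',v}$ gives $b(u',u)=b(u,u')$. So $b$ extends to a symmetric bilinear form on $\mathbb F^n$. If $Q$ is its matrix, then $B_{u,v}=A_{u,v}$. $\square$

We regard the differential $df$ of a polynomial $f$ as a row vector. By Euler's identity, the partial derivatives of a nonconstant squarefree form have no common factor.

**Theorem 4.2.** *Let $n\ge3$, let $f$ be a nonconstant squarefree form, and let $\Phi$ be a polynomial matrix having $df$ as a row. Suppose that $Z(\mathbb F^n)=\{0\}$ and that $\mathfrak h:=\operatorname{Syz}(\Phi)$ is a Lie algebra.*

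(i) *If $\dim\mathfrak h>\lceil n^2/4\rceil$, then there are a subspace $U$ of codimension $d<n/2$ and a symmetric $Q$, injective on $U$, such that*
$$\mathfrak r(U,Q)\subseteq\mathfrak h\qquad\text{and}\qquad\dim\mathfrak h\le\binom n2-d(n-d)+1.$$

(ii) *If $\dim\mathfrak h>\binom{n-1}2+1$, then $f(x)=x^TQx$ with $Q$ symmetric and invertible, and $\mathfrak h=\mathfrak{so}(Q)$.*

*Proof.* (i) Note that $\binom{n-d}2+\binom d2=\binom n2-d(n-d)$. If $\operatorname{rank}\Phi\ge2$, apply Proposition 3.4 with $m=n-1$, and then Lemma 4.1. This gives the assertion, even without the term $+1$.

If $\operatorname{rank}\Phi=1$, we may assume $\Phi=df$. Proposition 3.4 with $m=n$ gives a factorable subspace $U_0$ with $2\dim U_0\ge n+2$. Its factor $p$ is a form of degree $\deg f-2$. If $p$ is constant, then $f$ is a nondegenerate quadratic form, and we take $d=0$. So assume that $p$ is nonconstant.

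Let $A\in\mathfrak h$ and $P=e^{tA}$. Since $f\circ P=f$, the subspace $PU_0$ is factorable with factor $p\circ P^{-1}$. It meets $U_0$ in dimension at least two. By (3.1), $p\circ P^{-1}$ is a multiple of $p$. Hence $dp(x)Ax=\chi(A)p(x)$ for a linear functional $\chi$ on $\mathfrak h$.

Let $\Phi_1$ be the matrix with rows $df$ and $dp$. It has rank two. Otherwise, Euler's identity would show that $p^{\deg f}$ is a constant multiple of $f^{\deg p}$. The squarefree form $f$ would then divide $p$, which has smaller degree.

The space $\operatorname{Syz}(\Phi_1)=\ker\chi$ is the Lie algebra that annihilates both $f$ and $p$, and
$$\dim\ker\chi\ge\dim\mathfrak h-1\ge\lceil n^2/4\rceil>\lceil(n-1)^2/4\rceil.$$
Applying Proposition 3.4 with $m=n-1$ and Lemma 4.1 to $\Phi_1$ proves (i).

(ii) For $n\ge4$, we have $\lceil n^2/4\rceil\le\binom{n-1}2+1$. So (i) applies, and its inequality forces $d=0$. Thus $\mathfrak{so}(Q)\subseteq\mathfrak h$ for an invertible $Q$, and $df(x)$ is a rational multiple of $x^TQ$.

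For $n=3$, Lemma 3.1 forces $s_1=2$. So $\Phi$ has rank one, and we may assume $\Phi=df$. The same lemma gives $s_2=1$. Hence the values of $df$ on any plane span at most two dimensions, and Lemma 3.2 applies to $df$.

In both cases, $\mathbb F^n$ is factorable for $df$. The factor divides all partial derivatives of $f$, so it is constant. Thus $f$ is a nondegenerate quadratic form. Finally, $\mathfrak h$ lies in the orthogonal Lie algebra of $f$ and has dimension at least $\binom n2$, so the two are equal. $\square$

**Corollary 4.3.** *Let $F$ be a complex form in $n\ge3$ variables that cannot be written in fewer variables by a linear substitution. If $F$ is not a power of a quadratic form, then the stabilizer of $[F]$ in $\mathrm{PGL}_n(\mathbb C)$ has dimension at most $\binom{n-1}2+1$. Equality holds for $F=x_1(x_2^2+\dots+x_n^2)$.*

*Proof.* Let $f$ be the product of the distinct irreducible factors of $F$. It also depends on all variables. A connected group that fixes $[F]$ fixes $[f]$, and the projective stabilizer of $[f]$ has dimension $\dim\operatorname{Syz}(df)$. Now apply Theorem 4.2(ii), noting that a nondegenerate quadratic form in at least three variables is irreducible. The example is preserved projectively by $O(n-1,\mathbb C)$ and by scaling $x_1$. $\square$

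## 5. Cohomogeneity.

A reduced cone need not be semialgebraic. We show that its Lie algebra is nevertheless of the kind studied above.

**Proposition 5.1.** *Let $\mathcal C$ be reduced. Then $\mathfrak g(\mathcal C)=\mathbb RI\oplus\mathfrak h$, where $\mathfrak h=\operatorname{Syz}(\Phi)$ is a Lie algebra, $\Phi$ is a real polynomial matrix with $Z(\mathbb R^n)=\{0\}$, and one row of $\Phi$ is the differential of a nonconstant squarefree form. In particular, $c(\mathcal C)\ge n-1$.*

*Proof.* Let $G$ be the identity component of $\operatorname{Aut}(\mathcal D)$, and let $A_1,\dots,A_k$ be a basis of $\mathfrak g=\mathfrak g(\mathcal C)$. A *semi-invariant* is a nonzero polynomial that $G$ preserves up to scalars.

Let $r$ be the generic rank of the matrix $(A_1x,\dots,A_kx)$, and let $\Sigma:=\{x:\dim\mathfrak gx<r\}$. The span of the $r\times r$ minors is $G$-invariant, so their greatest common divisor $f_0$ is a semi-invariant. We have
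$$\Sigma=\{f_0=0\}\cup\Sigma',$$
where $\Sigma'$ is an algebraic set of dimension at most $n-2$.

*Step 1: There is a nonconstant real semi-invariant.* Suppose that $r=n$. Points outside $\Sigma$ have open orbits, so $\partial\mathcal D\subseteq\Sigma$. Both $\operatorname{int}(\mathcal D)$ and $\mathbb R^n\setminus\mathcal D$ are nonempty, while $\mathbb R^n\setminus\Sigma'$ is connected and dense. Hence $\partial\mathcal D\not\subseteq\Sigma'$, and $f_0$ is nonconstant.

Suppose that $r<n$. By a theorem of Chevalley [1, §§7.8–7.9], $[\mathfrak g,\mathfrak g]\otimes\mathbb C$ is the Lie algebra of the commutator subgroup $H$ of a connected algebraic subgroup of $\mathrm{GL}_n(\mathbb C)$. Such an $H$ is connected and has no nontrivial characters. Its orbits in $\mathbb C^n$ have dimension less than $n$.

Rosenlicht's theorem [13] says that rational invariants separate generic orbits. So $H$ has a nonconstant rational invariant. In lowest terms, its numerator and denominator are preserved up to characters of $H$, and so are invariant. Thus, in some positive degree, the complex forms annihilated by $[\mathfrak g,\mathfrak g]$ make up a nonzero space. The algebra $\mathfrak g$ acts on this space by commuting operators, which have a common eigenvector $f_1$. Then $f_1\overline{f_1}$ is a nonconstant real semi-invariant.

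*Step 2: Definition of $\mathfrak h$.* Let $f$ be the product of the distinct real irreducible factors of $f_0$ and of the semi-invariant just found. Since $G$ is connected, $f$ is a semi-invariant. It is homogeneous because $I\in\mathfrak g$. Put
$$\mathfrak h:=\{A\in\mathfrak g:df(x)Ax\equiv0\}.$$
This is a Lie algebra, and Euler's identity gives $\mathfrak g=\mathbb RI\oplus\mathfrak h$.

*Step 3: If $\xi(x)=Bx+v$ lies in $\mathfrak hx$ for generic $x$, then the flow $\psi_t$ of $\xi$ preserves $\mathcal D$.* The flow preserves $f$. By continuity, $\xi(x)\in\mathfrak gx$ for all $x\notin\Sigma$. The set $\bigcup_t\psi_t(\Sigma')$ has measure zero, being a smooth image of finitely many manifolds of dimension at most $n-1$.

If $x$ lies outside this set and $f(x)\ne0$, then its whole trajectory avoids $\Sigma$. On $\mathbb R^n\setminus\Sigma$, the $G$-orbits are the leaves of a foliation to which $\xi$ is tangent. So the trajectory stays in $Gx$. Such points $x$ are dense in $\mathcal D$, because $\mathcal D$ is the closure of its interior. Therefore $\psi_t(\mathcal D)\subseteq\mathcal D$ for all real $t$.

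*Step 4: Definition of $\Phi$.* Consider the rational row vectors $\omega$ with $\omega(x)Ax\equiv0$ for all $A\in\mathfrak h$. They form a vector space over $\mathbb R(x)$. Let the rows of $\Phi$ be $df$ together with a basis of this space consisting of polynomial rows. Then $\ker\Phi(x)=\mathfrak hx$ for generic $x$.

By Step 3, every $B\in\operatorname{Syz}(\Phi)$ lies in $\mathfrak g$. It also annihilates $f$, so $\operatorname{Syz}(\Phi)=\mathfrak h$. Likewise, translation by any $v\in Z(\mathbb R^n)$ preserves $\mathcal D$, so $v=0$. The last assertion follows from (2.1) and Lemma 3.1. $\square$

**Theorem 5.2.** *Let $\mathcal C$ be a reduced cone in $\mathbb R^n$, $n\ge3$, and let $\delta=\delta(\mathcal C)$.*

(i) $c(\mathcal C)\le n-1+\delta(n-\delta)+\binom\delta2$.

(ii) *If $c(\mathcal C)<\tau_n$, then $\delta<n/2$ and $c(\mathcal C)\ge n-2+\delta(n-\delta)$.*

(iii) *If $\mathcal D=\{x:x^TQx\ge0\}$ for some $Q\in\mathcal S^n$, then $c(\mathcal C)=n-1$. Otherwise, $\dim\mathfrak g(\mathcal C)\le\binom{n-1}2+2$ and $c(\mathcal C)\ge2n-3$.*

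*Proof.* (i) By Lemma 2.3, $\mathfrak g(\mathcal C)$ contains $\mathbb RI\oplus\mathfrak r(U,Q)$ with $Q$ invertible and $\dim U=n-\delta$. By Lemma 2.2 and (2.1), $c(\mathcal C)\le N-1-\binom{n-\delta}2$. This is the stated bound.

(ii) Take $\mathfrak h$ from Proposition 5.1. By (2.1),
$$\dim\mathfrak h\ge N-1-c(\mathcal C)>\lceil n^2/4\rceil.$$
Theorem 4.2(i) and Lemma 2.3 give an integer $d$ with $\delta\le d<n/2$ such that
$$c(\mathcal C)\ge N-1-\dim\mathfrak h\ge n-2+d(n-d)\ge n-2+\delta(n-\delta).$$

(iii) If $\mathcal D$ is defined by one quadratic inequality, then $\delta=0$. So $c(\mathcal C)=n-1$ by (i) and Proposition 5.1.

Now suppose that $\dim\mathfrak g(\mathcal C)>\binom{n-1}2+2$. By Theorem 4.2(ii), $\mathfrak g(\mathcal C)=\mathfrak{co}(Q)$ with $Q$ invertible. Points with $q(x):=x^TQx\ne0$ have open orbits, so $\partial\mathcal D\subseteq\{q=0\}$. Each of the sets $\{q>0\}$ and $\{q<0\}$ has connected image in projective space, so it lies in $\mathcal D$ or is disjoint from $\mathcal D$. As $\mathcal D\ne\mathbb R^n$ is the closure of its interior, $q$ is indefinite and $\mathcal D$ equals $\{q\ge0\}$ or $\{q\le0\}$.

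In all other cases, (2.1) gives $c(\mathcal C)\ge N-\binom{n-1}2-2=2n-3$. $\square$

**Remark 5.3.** By a result of Sturm and Zhang [15], the extremal cones in (iii) are $\mathcal K_{\mathcal C}=\{X\succeq0:\operatorname{tr}(QX)\ge0\}$. Thus, over reduced cones, the cones of the S-lemma are exactly those of least cohomogeneity.

For pointed cones, $\mathcal C$ need not be the closure of its interior.

**Theorem 5.4.** *Let $\mathcal C$ be a closed pointed cone with nonempty interior in $\mathbb R^n$, $n\ge3$. If $\mathcal C$ is linearly isomorphic to $\mathcal L^n$, then $c(\mathcal C)=n-1$. Otherwise, $c(\mathcal C)\ge2n-3$.*

*Proof.* The first assertion follows from Theorem 5.2(iii). For the second, note that $\mathcal C\setminus\{0\}$ and $-\mathcal C\setminus\{0\}$ are separated. Hence $\mathcal D$ contains no two-dimensional subspace, and $\mathcal D_0:=\overline{\operatorname{int}(\mathcal D)}$ is a reduced cone. Also, $\mathfrak g(\mathcal C)\subseteq\mathfrak g(\mathcal D_0)$.

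By (2.1) and the proof of Theorem 5.2(iii), we may assume that $\mathfrak g(\mathcal D_0)=\mathfrak{co}(Q)$ and $\mathcal D_0=\{q\ge0\}$, where $q(x)=x^TQx$ is nondegenerate. As $\mathcal D_0$ contains no plane, $Q$ has exactly one positive eigenvalue. If $\mathcal D=\mathcal D_0$, then $\mathcal C$ is isomorphic to $\mathcal L^n$ by [7, Proposition 3.6(ii)].

So take $x\in\mathcal D\setminus\mathcal D_0$, and note that $q(x)<0$. Write $\mathfrak g(\mathcal C)=\mathbb RI\oplus\mathfrak a$, where $\mathfrak a$ is a subalgebra of $\mathfrak{so}(Q)$ of codimension $\kappa$. It suffices to show that $\kappa\ge n-2$.

The orbit of $x$ is not open. Hence there is a $y\ne0$ with $y^TQAx=0$ for all $A\in\mathfrak g(\mathcal C)$. In particular, $y^TQx=0$, so $x$ and $y$ are independent. Put $M:=A_{x,y}$. For $A\in\mathfrak{so}(Q)$, we have $\operatorname{tr}(AM)=2y^TQAx$. So $M$ lies in the orthogonal complement of $\mathfrak a$ for the nondegenerate trace form on $\mathfrak{so}(Q)$. This complement has dimension $\kappa$ and is $\mathfrak a$-invariant. Therefore
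$$\kappa\ge\dim[\mathfrak a,M]\ge\dim[\mathfrak{so}(Q),M]-\kappa.$$

Now $[A,M]=A_{Ax,y}+A_{x,Ay}$. As $A$ ranges over $\mathfrak{so}(Q)$, the pairs $(Ax,Ay)$ form a space of dimension $\binom n2-\binom{n-2}2=2n-3$. If $[A,M]=0$, then $Ax=\alpha x+\beta y$ and $Ay=\gamma x-\alpha y$ for some scalars. Skew-symmetry of $QA$ forces $\alpha=0$ and $\beta q(y)+\gamma q(x)=0$. These pairs form a space of dimension at most one. Hence $\dim[\mathfrak{so}(Q),M]\ge2n-4$, and $\kappa\ge n-2$. $\square$

**Remark 5.5.** Let $\mathcal C$ be any closed cone with interior and $\mathcal D\ne\mathbb R^n$. In suitable coordinates, $\mathcal D_0=\overline{\operatorname{int}(\mathcal D)}$ equals $\mathcal C'\times\mathbb R^{n-r}$, where $\mathcal C'$ is reduced in $\mathbb R^r$ and $r\ge2$. The algebra $\mathfrak g(\mathcal D_0)$ consists of the block lower triangular matrices with leading block in $\mathfrak g(\mathcal C')$. For this algebra, the space in (2.1) contains all symmetric matrices with zero leading block. Therefore
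$$c(\mathcal C)\ge c(\mathcal D_0)=c(\mathcal C')\ge r-1.$$
The first inequality is an equality if $\mathcal C$ is the closure of its interior. For $r\ge3$, Theorem 5.2 applies to $\mathcal C'$.

## 6. Sharpness.

The first two examples are proper convex cones. Such a cone is reduced, and $\mathfrak g(\mathcal C)$ is the Lie algebra of $\operatorname{Aut}(\mathcal C)$. In both examples, $n\ge3$ and $1\le\delta<n/2$.

**Example 6.1.** Let $\mathcal C=\mathcal L^{n-\delta}\times\mathcal L^\delta$. Its Lie algebra is the direct sum of those of the factors (see [9]), and has dimension $\binom{n-\delta}2+\binom\delta2+2$. Applying Lemma 2.2 to the two blocks of a block diagonal $X$ gives
$$c(\mathcal C)=n-2+\delta(n-\delta).$$

Clearly $\delta(\mathcal C)\le\delta$. Suppose that $\mathfrak r(U,Q)\subseteq\mathfrak g(\mathcal C)$ with $Q$ invertible and $\dim U>n-\delta\ge2$. Choose $u\in U$ in neither coordinate factor. For each $v\in U$ independent of $u$, the matrix $A_{u,v}$ is block diagonal with range $\operatorname{span}\{u,v\}$. So this plane is the span of the two components of $u$. Thus $\dim U=2$, a contradiction. Hence $\delta(\mathcal C)=\delta$, and the lower bound in (1.1) is attained. The case $\delta=1$ shows that the bound $2n-3$ is sharp.

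**Example 6.2.** Let $\mathcal C=\{x\in\mathcal L^n:x_2,\dots,x_{\delta+1}\ge0\}$. The Zariski closure of $\partial\mathcal C$ consists of the Lorentz quadric and $\delta$ coordinate hyperplanes. A connected group of automorphisms preserves each of them. It follows that $\mathfrak g(\mathcal C)=\mathbb RI\oplus\mathfrak r(U,Q)$, where $Q=\operatorname{diag}(1,-1,\dots,-1)$ and $U$ is the intersection of the hyperplanes. By Lemmas 2.2 and 2.3, $\delta(\mathcal C)=\delta$ and
$$c(\mathcal C)=n-1+\delta(n-\delta)+\binom\delta2.$$

Since $\tau_n\ge3n-6$ for $n\ge8$, Theorem 5.2 and these examples give the following.

**Corollary 6.3.** *For $n\ge8$, the values below $3n-6$ taken by $c(\mathcal C)$ on reduced cones in $\mathbb R^n$ are exactly $n-1$, $2n-3$ and $2n-2$.*

The next two examples are nonconvex. They show how little the hypotheses of Theorem 5.2 can be relaxed.

**Example 6.4.** Let $n=2m\ge6$, identify $\mathbb R^n$ with $\mathbb C^m$, and put
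$$\mathcal C=\{z\in\mathbb C^m:\operatorname{Re}(z^Tz)\ge0,\ \operatorname{Im}(z^Tz)\ge0\}.$$
The map $z\mapsto z^Tz$ is open, and the Zariski closure of $\partial\mathcal C$ is the union of two nondegenerate quadrics, with matrices $Q_1$ and $Q_2$. So $\mathcal C=\mathcal D$ is reduced.

A traceless element of $\mathfrak g(\mathcal C)$ lies in $\mathfrak{so}(Q_1)\cap\mathfrak{so}(Q_2)$. It therefore commutes with $Q_1^{-1}Q_2$, which is multiplication by $\pm i$. Hence $\mathfrak g(\mathcal C)=\mathbb RI\oplus\mathfrak{so}(m,\mathbb C)$, and Lemma 2.2 gives
$$c(\mathcal C)=m^2+2m-1=\tau_n+n/2.$$
Nonzero traceless elements of $\mathfrak g(\mathcal C)$ have real rank at least four. Each $A_{u,v}$ is traceless of rank at most two, so $\delta(\mathcal C)=n-1$ by Lemma 2.3. Thus Theorem 5.2(ii) fails if $\tau_n$ is raised by more than $n/2$.

**Example 6.5.** For $n\ge3$, let $w=e_1-e_2$ and $\mathcal C=\{x:x_1,x_2\ge0\}\cup\mathbb R_+w$. This extends the example in [7, Remark 3.4]. The cone has interior, and no nonzero translation preserves $\mathcal D$.

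The algebra $\mathfrak g(\mathcal C)$ contains every $A$ that annihilates $w$ and has zero first and second rows. For generic $X$, the corresponding matrices $AX+XA^T$ are exactly the symmetric $Y$ with zero leading $2\times2$ block and $w^TX^{-1}YX^{-1}w=0$. They form a space of codimension four that does not contain $X$. Hence $c(\mathcal C)\le3$ for every $n\ge3$. So in Theorem 5.2, the assumption that $\mathcal C$ is the closure of its interior cannot be weakened to having nonempty interior.

## 7. The copositive cone of $\mathcal C$.

The results transfer to the dual cone without loss.

**Theorem 7.1.** *If $\mathcal C$ has nonempty interior, then the least codimension of an orbit of $\operatorname{Aut}(\mathcal E_{\mathcal C})$ in $\operatorname{int}(\mathcal E_{\mathcal C})$ equals $c(\mathcal C)$. Hence Theorems 5.2 and 5.4 and Corollary 6.3 hold for $\mathcal E_{\mathcal C}$ under the same hypotheses.*

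*Proof.* By duality and Lemma 2.1, the automorphisms of $\mathcal E_{\mathcal C}$ are the maps $Y\mapsto P^TYP$ with $P\in\operatorname{Aut}(\mathcal D)$. For invertible $X$ and $Y=X^{-1}$,
$$A^TY+YA=Y(AX+XA^T)Y.$$
So the two actions have the same generic orbit dimension. $\square$
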